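# An arbitrarily small ridge restores the oracle property of SCAD in separated logistic regression with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ridge term of the SCAD-Ridge penalty is usually justified by collinearity, and oracle theorems require only that it be small. We ask whether it can be necessary. We consider logistic regression with $p$ Gaussian covariates and $s\to\infty$ nonzero coefficients, bounded away from zero and infinity. The covariance matrix and the inverses of its principal submatrices have bounded row sums, as in an autoregressive design. Suppose that $Cs\log p\le n\le cs^{3/2}$. For every ridge parameter $0<\gamma\le(s/n)^3$, however small, and a corresponding range of SCAD parameters $\lambda$, the global maximizer of the penalized likelihood equals the oracle ridge estimator with probability tending to one. For $\gamma=0$ the oracle property fails for every $\lambda$, and a proper subset of the relevant variables separates the data. SCAD alone succeeds when $n\ge Cs^{3/2}$ and $s\ge C\log^2p$. Thus the ridge term lowers the required sample size from order $s^{3/2}$ to order $s\log p$. The latter order is optimal when $\log(p/s)\asymp\log p$.

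**Keywords:** Logistic regression; Oracle property; SCAD-Ridge penalization; Separation; Ultra-high dimension.

**AMS Classification:** 62J07, 62J12, 62F12

## 1. Introduction

Penalized likelihood is a standard way to select variables when their number $p$ exceeds the sample size $n$. The SCAD penalty of Fan and Li (2001) [6] is constant for large coefficients, so it can reproduce the estimator that knows the true model. Zou and Hastie (2005) [24] added a ridge term to the Lasso to handle correlated predictors. Wang et al. (2010) [23] did the same for SCAD, and Huang et al. (2016) [10] for the minimax concave penalty. Dong, Song and Amin (2018) [5] studied the SCAD-Ridge likelihood for $p\gg n$ and compared its maximizer with the oracle ridge estimator. Their only condition on the ridge parameter $\gamma$ is an upper bound, which allows $\gamma=0$.

The simulations in [5] point to a different role for the ridge. They use logistic regression with $n=100$ and $s=15$ coefficients equal to 3. With so strong a signal, the relevant variables may separate the two classes, and then the oracle maximum likelihood estimator (MLE) does not exist [1]. The oracle ridge estimator still does. This raises the question of the present paper: *does SCAD-Ridge find the true model when that model separates the data, and how much ridge does it need?*

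Existing theory does not answer this. The oracle theorems in [5, 7, 12, 13] assume that the Fisher information, or a restricted version of it, is bounded below. With a growing number of coefficients of constant size, it tends to zero. Candès and Sur (2020) [3] and Chardon et al. (2024) [4] determined when the MLE exists in a given Gaussian model. Kuchelmeister and van de Geer (2023) [11] and Matsumoto and Mazumdar (2025) [14] bounded the Euclidean error of the estimated direction under strong signals. Those bounds are at best of order $s/n$, which exceeds the size $s^{-1/2}$ of a normalized coefficient when $n\ll s^{3/2}$.

Support recovery with $n\asymp s\log p$ is known for other procedures. Examples are the least squares Lasso under an irrepresentable condition [17], and methods for binary coefficient vectors with independent covariates [2, 15]. Bertsimas et al. [2] also computed $\ell_0$-constrained ridge logistic estimators and observed exact recovery, but their theorem concerns the misclassification loss.

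We show that, for the Gaussian designs of Section 3 and $Cs\log p\le n\le cs^{3/2}$, every $\gamma\in(0,(s/n)^3]$ gives the oracle property with a suitable $\lambda$, while $\gamma=0$ never does. No irrepresentable condition is needed. Without a ridge, all separating models have the same likelihood, and the penalty prefers one that is too small. A vanishing ridge ranks these models by their margins, as in Rosset et al. [18]. The difficulty is to prove that this ranking is accurate to one variable out of $s$.

We do this without a lower bound on the Hessian of the likelihood. A level set of the objective has comparable widths in all directions of a small subspace, by an adaptation of Milman's proof of Dvoretzky's theorem [16]. The width in one direction is then measured by leaving that subspace out, in the spirit of the leave-one-out analysis in [20].

Section 2 defines the estimator. Section 3 gives the conditions and results, Section 4 gives numerical examples, and Section 5 concludes. The proofs are in the appendices.

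## 2. The model of SCAD-Ridge penalized logistic regression

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with
$$\Pr(Y_i=1\mid x_i)=\{1+\exp(-x_i^T\theta^*)\}^{-1}.$$
Let $S$ be the support of $\theta^*\in\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm and for cardinality, and put $s=|S|$. The vectors supported on a set $I$ form the space $\mathbb R^I$.

With $\ell(t)=\log(1+e^{-t})$, the negative log-likelihood is $\mathcal L(\theta)=\sum_i\ell((2Y_i-1)x_i^T\theta)$. The SCAD-Ridge estimator maximizes
$$Q(\theta)=-\mathcal L(\theta)-\frac{n\gamma}{2}|\theta|^2-n\sum_{j=1}^pP_\lambda(|\theta_j|).\tag{2.1}$$
Here $P_\lambda(0)=0$ and $P_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. A coefficient of size at least $a\lambda$ pays the maximal SCAD penalty
$$\mu=n(a+1)\lambda^2/2 .$$

The *oracle ridge estimator* $\hat\theta^0$ minimizes $\mathcal L(\theta)+n\gamma|\theta|^2/2$ over $\mathbb R^S$. For $\gamma=0$ it is the oracle MLE. The *oracle property* means that $\hat\theta^0$ exists, has support $S$, and is the unique global maximizer of $Q$.

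For $\gamma=0$ the supremum of $Q$ need not be attained. We therefore call a point of $[-\infty,\infty]^p$ a *generalized maximizer* if it is the coordinatewise limit of a sequence along which $Q$ tends to its supremum. A set $I$ *separates* the data if some $\theta\in\mathbb R^I$ has $(2Y_i-1)x_i^T\theta>0$ for all $i$.

## 3. The asymptotic properties of model selection

### 3.1. Regularity conditions

Fix $\Lambda\ge1$. All quantities other than $\Lambda$ and $a$ may depend on $n$.

$(C_1)$. $x_i\sim N(0,\Sigma)$. The absolute row sums of $\Sigma$, and of $(\Sigma_{II})^{-1}$ for every $I$, are at most $\Lambda$.

$(C_2)$. $s\to\infty$, and $\Lambda^{-1}\le|\theta_j^*|\le\Lambda$ for $j\in S$.

Condition $(C_1)$ places the eigenvalues of $\Sigma$ in $[\Lambda^{-1},\Lambda]$. It holds for block diagonal matrices with well-conditioned blocks of bounded size. It also holds for the design $\Sigma=(r^{|i-j|})$ of [5], with $\Lambda=(1+|r|)/(1-|r|)$, as the tridiagonal form of $(\Sigma_{II})^{-1}$ shows.

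Below, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and $a$. The abbreviation "w.h.p." means with probability tending to one.

### 3.2. Theoretical properties

**3.1. Theorem.** *Under $(C_1)$ and $(C_2)$ there are constants $c,C$ with the following property. Suppose that $n\le cs^{3/2}$ and $0<\gamma\le(s/n)^3$. Let*
$$L=1+\log\frac{s^3}{n^3\gamma},\qquad \lambda^2=\frac{\kappa L^2e^{1-L}}{n},\qquad C\log p\le\kappa\le\frac{cn}{s}.$$
*Then the oracle property holds w.h.p. Moreover, w.h.p. there is a number $\hat t>0$ such that*
$$\max_{j\in S}\left|\frac{\hat\theta^0_j}{\hat t\,\theta_j^*}-1\right|\le\frac{Cs\sqrt{\log p}}{n}.\tag{3.1}$$

The range for $\kappa$ is nonempty once $n\ge(C/c)s\log p$. There is no lower bound on $\gamma$ other than positivity. The next theorem shows that positivity cannot be dropped.

**3.2. Theorem.** *Under $(C_1)$ and $(C_2)$ there is a constant $c$ with the following property. If $\gamma=0$ and $s\log p\le n\le cs^{3/2}$, then w.h.p. the statements below hold simultaneously for all $\lambda>0$.*

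*(i) A proper subset of $S$ separates the data. The oracle MLE does not exist, and $Q(\theta)\le\sup Q-\mu$ whenever $\min_{j\in S}|\theta_j|\ge a\lambda$.*

*(ii) If $\lambda\le c/\sqrt s$, no generalized maximizer has support $S$.*

*(iii) If $\Sigma_{SS}$ is the identity and $a<3.9$, no generalized maximizer has support $S$, whatever the value of $\lambda$.*

Part (iii) includes the customary choice $a=3.7$. Part (i) also applies to every criterion that adds a strictly increasing function of the model size to the deviance, such as BIC. Any such criterion prefers the separating subset to $S$.

The order $s^{3/2}$ in Theorem 3.2 is exact.

**3.3. Theorem.** *Under $(C_1)$ and $(C_2)$ there are constants $c,C$ such that, if*
$$\gamma=0,\qquad n\ge Cs^{3/2},\qquad\lambda^2=\kappa\,n^{-1/2}s^{-3/4},\qquad C\log p\le\kappa\le c\sqrt s,$$
*then the oracle property holds w.h.p.*

The order $s\log p$ in Theorem 3.1 is optimal when $\log(p/s)\asymp\log p$, by the usual counting argument. Given the covariates, a selection rule can output at most $2^n$ sets. If $S$ is uniform among the sets of size $s$, the rule is therefore correct with probability at most $2^n(s/p)^s$.

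## 4. Numerical examples

The figures in this section are computed from formulas; we report no simulations.

Put $R=(\theta^{*T}\Sigma\theta^*)^{1/2}$. For large $R$, the oracle MLE needs a sample size of order $sR$ to exist [4]. The designs of [5], where $n=100$, give the following values.

| $r$ | $s$ | $R$ | $sR$ |
|---|---|---|---|
| 0.5 | 15 | 19.2 | 288 |
| 0.9 | 15 | 35.8 | 536 |

In both designs $n$ is well below $sR$. This motivates the regime studied here, although our asymptotic theorems make no claim at these sizes.

For an asymptotic example, take $n=s^{5/4}$, $\log p=s^{1/8}$ and $\kappa=C\log p$. At $\gamma=(s/n)^3$, Theorem 3.1 prescribes the usual level $\lambda\asymp\sqrt{\log p/n}$. It applies equally to $\gamma=e^{-n}$, with a much smaller $\lambda$, and this choice satisfies the condition $\gamma=o(\lambda)$ of [5]. At $\gamma=0$, no $\lambda$ gives the oracle property.

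## 5. Conclusion and discussion

In logistic regression with many coefficients of constant size, the ridge term is necessary for the oracle property over a polynomially wide range of sample sizes. This is so even for independent covariates. In that range an arbitrarily small ridge is sufficient under $(C_1)$ and $(C_2)$.

Our results concern the global maximizer, and do not show that coordinate descent finds it. The estimator recovers the support and the ratios of the coefficients, but its overall scale depends on $\gamma$. We have not treated $\gamma>(s/n)^3$, the window $cs^{3/2}<n<Cs^{3/2}$, non-Gaussian covariates, or tuning by cross-validation.

## Appendix A

Theorems 3.1 and 3.3 are proved together, as Cases I and II. Note that $R\asymp\sqrt s$. We set

- Case I: $\rho=n/s$, $\eta=\rho^{-2}$, and $L$ as in Theorem 3.1;
- Case II: $\rho=R$, $\eta=0$, and $L=1$.

In both cases let $m=n/\rho$ and $F_0=mL^2e^{1-L}\le2m$. Then $n\gamma L^2=\eta F_0$, and $\mu=F_0\kappa_1/\sqrt{sm}$ with $\kappa_1\asymp\kappa$. Also $\rho\to\infty$, $\rho\le R$ and $m\ge s$.

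By choosing the constants in the theorems, we can make $\log p/\kappa_1$ and $\kappa_1/\rho$ smaller than any prescribed constant. The same holds for $\rho/R$ in Case I and for $s/m$ in Case II.

For the proof only, we append to each $x_i$ a further $k_0=\lfloor c_0\sqrt{sm}\rfloor$ independent $N(0,1)$ *auxiliary* covariates with zero coefficients. Here $c_0\le1/576$ is an absolute constant, fixed in Lemma 2. We extend $\Sigma$ by an identity block. For $A\subset\{1,\dots,p\}\setminus S$, let $W_A$ be the span of the coordinates in $S\cup A$ and all auxiliary coordinates. We call $A$ *small* if $|A|\log p\le k_0$.

Orthogonality, projections and rotations refer to the inner product $\langle\theta,\theta'\rangle=\theta^T\Sigma\theta'$, with norm $\|\cdot\|$. Put $v=\theta^*/R$, so that $|v_j|\asymp s^{-1/2}$ on $S$. Every $\theta$ decomposes as $\alpha v+\beta$ with $\beta\perp v$.

Let $z_i=(2Y_i-1)\Sigma^{-1}x_i$. Then $z_i=g_iv+\xi_i$, where $\xi_i$ is standard Gaussian on $v^\perp$ and independent of $g_i$. The density of $g_i$ is $2\varphi(t)/(1+e^{-Rt})$, with $\varphi$ the standard normal density. Hence $\rho g_i$ has density at most $\rho^{-1}\min(1,e^t)$.

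Let $f\ge0$ be a fixed continuous function with at most polynomial growth at $-\infty$ and exponential decay at $+\infty$. The sum $\sum_if(\rho g_i)$ has mean and variance $O(m)$, so
$$\sum_if(\rho g_i)\le C_fm\quad\text{w.h.p.}\tag{A.1}$$
We use (A.1) for finitely many $f$.

Finally, put $\psi(t)=\ell(Lt)/F_0$ and define the rescaled objective
$$G(\theta)=\frac{\mathcal L(L\theta)+n\gamma|L\theta|^2/2}{F_0}=\sum_i\psi(\langle z_i,\theta\rangle)+\frac\eta2|\theta|^2 .$$
Write $F(V)=\inf_VG$ and $F(S)=F(\mathbb R^S)$. The minimizer of $G$ over $\mathbb R^S$ is $\theta^\circ=\hat\theta^0/L$.

**Lemma 1.** *Let $\rho=n/s$. Let $g_i$ be independent copies of a variable whose density is at most $1$, and at most $2e^{-\zeta|t|}$ for $t<0$. Independently, let $\xi_i$ be independent standard Gaussian vectors of dimension at least $s-2$. There are absolute constants $K,C_0$ such that, if $\zeta\ge C_0\rho$, then w.h.p.*
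$$\Big\|\sum_iu_i\xi_i\Big\|+\sum_iu_i(K\rho g_i-\rho|g_i|-1)\ge\frac{\sqrt s}{4}|u|\quad\text{for all }u\in[0,\infty)^n.\tag{A.2}$$
*On this event, some $w$ with $\|w\|\le1$ satisfies $K\rho g_i+\langle\xi_i,w\rangle\ge1+\rho|g_i|$ for all $i$.*

*Proof.* Let $b_i=K\rho g_i-\rho|g_i|-1$, and let $\mathcal U$ be the set of nonnegative unit vectors. Gordon's comparison theorem [8], in the form given in [21], applied conditionally on $b$, states that
$$\Pr\Big\{\min_{\mathcal U}\big(\|\textstyle\sum_iu_i\xi_i\|+b^Tu\big)<x\Big\}\le2\Pr\Big\{|h'|+\min_{\mathcal U}(h+b)^Tu\le x\Big\}.$$
Here $h$ and $h'$ are independent standard Gaussian vectors, in $\mathbb R^n$ and in the dimension of $\xi_i$ respectively. The last minimum is at least $-|(h+b)_-|$.

Integrating separately over $g_i\ge0$ and $g_i<0$ gives
$$\mathrm E(h_i+b_i)_-^2\le\frac{\mathrm E(1-h_i)_+^3}{3(K-1)\rho}+C\Big(\frac1\zeta+\frac{K^2\rho^2}{\zeta^3}\Big).$$
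This is at most $1/(8\rho)$ if first $K$ and then $C_0$ is large. The fourth moment is $O(1/\rho)$ in the same way. Thus $|(h+b)_-|\le\sqrt s/2$ and $|h'|\ge0.9\sqrt s$ w.h.p., which proves (A.2).

The last assertion follows from the minimax theorem for $\sum_iu_i(\langle\xi_i,w\rangle+b_i)$, with $u$ in the simplex and $w$ in the unit ball. □

**Lemma 2.** *There are absolute constants $c_1,C_1$ such that, w.h.p., for all $A$ and all $\theta\in W_A$,*
$$\mathcal L(\theta)\ge c_1nt\,\ell(t\alpha_+-\|\beta\|)\qquad\text{whenever }\ C_1(m+|A|\log p)/n\le t\le1.\tag{A.3}$$
*In Case II, also $\mathcal L(\theta)\ge c_1m\alpha/R$ if $A$ is small.*

*Proof.* For $N$ observations and a class of VC dimension $d$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{d/N}$ [22, Section 8.3]. We combine this with the bounded differences and Chernoff inequalities, noting that $\Pr\{N(0,1)\le-1\}>0.15$.

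Let $\mathcal I$ be an interval with $N_0=n\Pr(g_i\in\mathcal I)\ge C\dim W_A$. With probability at least $1-2e^{-cN_0}$, for every unit vector $w\in W_A\cap v^\perp$, at least $N_0/20$ indices satisfy
$$g_i\in\mathcal I\quad\text{and}\quad\langle\xi_i,w\rangle\le-1.$$

Apply this to the intervals $(0,2^{-j}]$ with $C_1(m+|A|\log p)/(2n)\le2^{-j}\le1$. For these, $N_0\ge\varphi(1)n2^{-j}$, while $\dim W_A\le2m+|A|$. For large $C_1$ the failure probabilities sum over $j$ to $O(e^{-m}p^{-2|A|})$, and then over $A$ to $o(1)$.

Given $t$ and $\theta$, choose $2^{-j}\in(t/2,t]$ and $w=\beta/\|\beta\|$, with any unit $w$ if $\beta=0$. Each counted index has $\langle z_i,\theta\rangle\le t\alpha_+-\|\beta\|$. This gives (A.3).

In Case II, use also $\mathcal I=[-2/R,-1/R]$, for which $N_0\ge cm$. There are at most $2e^{k_0}$ small sets, and each has $\dim W_A\le s+2k_0$. The union bound therefore applies when $c_0$ and $s/m$ are small. If $\alpha\ge0$, each counted index contributes at least $\ell(-\alpha/R)\ge\alpha/R$. □

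**Lemma 3.** *W.h.p., $F(S)\le C_2$ for a constant $C_2$, and the following holds for each fixed $K_1$. If $A$ is small, $\theta\in W_A$, and*
$$\sum_i\psi(\langle z_i,\theta\rangle)+\frac{\eta}{2\Lambda}\|\theta\|^2\le K_1,$$
*then, with constants depending on $K_1$,*
$$c\rho\le\alpha\le C\rho,\qquad\|\beta\|\le C,\qquad G(\theta)\ge c.$$

*Proof.* In Case II, (A.1) gives $G(\theta^*)=m^{-1}\sum_i\ell(Rg_i)\le C$.

In Case I, apply Lemma 1 to the projections of the $\xi_i$ on $\mathbb R^S\cap v^\perp$. With the resulting $w$, (A.1) gives
$$G(K\rho v+w)\le F_0^{-1}e^{-L}\sum_ie^{-\rho|g_i|}+C\le C.$$

Now take $\theta$ as in the statement. The bound $\alpha\le C\rho$ follows from the quadratic term in Case I, and from the last assertion of Lemma 2 in Case II.

Apply (A.3) to $L\theta$ with $t=C'/\rho$. For a large constant $C'$,
$$\ell\big(L(t\alpha_+-\|\beta\|)\big)\le\frac{K_1L^2e^{1-L}}{c_1C'}\le\frac12e^{-L/2}\le\ell(L/2).$$
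Hence $t\alpha_+-\|\beta\|\ge1/2$, so $\alpha\ge c\rho$ and $\|\beta\|\le C$.

Finally, $G(\theta)\ge\alpha^2/(2\Lambda\rho^2)$ in Case I and $G(\theta)\ge c_1\alpha/R$ in Case II. □

The level sets in Lemma 3 are bounded, so the minimizers used below exist in Case II as well.

We now introduce the subspaces to be left out. Call a pair $(J,k)$ *admissible* if $k$ is an integer and
$$\emptyset\ne J\subset\{1,\dots,p\},\qquad|v_J|^2\le\frac1{2\Lambda},\qquad3|J|\log p\le k\le k_0.$$
Let $I=S\cup J$, and let $W$ be the span of the coordinates in $I$ and the first $k-|J|$ auxiliary coordinates. Define
$$V=\{\theta\in\mathbb R^S:\beta_J=0\}.$$
Then $v\in V$. Let $B$ be the orthogonal complement of $V$ in $W$.

For $e\in\mathbb R^J$, put $y_e=(\Sigma_{II})^{-1}e-(v^Te)v\in\mathbb R^I$. Then $\langle y_e,\theta\rangle=e^T\beta_J$ for $\theta\in\mathbb R^I$, and
$$\|y_e\|^2=e^T(\Sigma_{II})^{-1}e-(v^Te)^2\asymp|e|^2.$$
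Thus $B$ is spanned by the $y_e$ and the auxiliary coordinates of $W$. It has dimension $k$, and
$$\|P_B\theta\|\asymp|\beta_J|\qquad(\theta\in\mathbb R^I).\tag{A.4}$$

The ridge term is not invariant under rotations of $B$, so we compare $G$ with an objective whose quadratic term is. Define a self-adjoint operator $M$ on $W$ by $\langle M\theta,\theta\rangle=|P_V\theta|^2+\|P_B\theta\|^2$. Its eigenvalues lie in $[\Lambda^{-1},\Lambda]$. Put
$$H(\theta)=\sum_i\psi(\langle z_i,\theta\rangle)+\frac\eta2\langle M\theta,\theta\rangle .$$
Then $H=G$ on $V$, and on $W$,
$$G(\theta)-H(\theta)=\frac\eta2\big(2\theta^TP_B\theta-|P_B\theta|^2-\|P_B\theta\|^2\big).$$
By $(C_1)$ and the formula for $y_e$, every $y\in B$ satisfies $|y^T\theta^\circ|\le C\sqrt{|J|}\,|\theta^\circ|_\infty\|y\|$. Therefore
$$|G(\theta)-H(\theta)|\le C\eta\|P_B\theta\|\Big(\sqrt{|J|}\,|\theta^\circ|_\infty+\|\theta-\theta^\circ\|+\|P_B\theta\|\Big).\tag{A.5}$$

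Let
$$\epsilon=\frac{k}{\sqrt{sm}}\le1,\qquad H_*=\min_WH,\qquad\Delta(\theta)=H(\theta)-H_*+\epsilon .$$

**Lemma 4.** *W.h.p., for all admissible pairs and all $\theta\in W$,*
$$F(S)\le H_*+C\epsilon,\qquad\sqrt{k/m}\,\|P_B\theta\|\le C\Delta(\theta).$$

*Proof.* We work on the events of the preceding lemmas. For a fixed pair we discard further events of total probability at most $4e^{-k}$. This suffices, because $\sum_{j\ge1}p^j\sum_{k\ge3j\log p}e^{-k}\to0$.

*Step 1: leaving out $B$.* Let $\tilde\theta$ minimize $G$ on $V$, and put
$$u_i=-\psi'(\langle z_i,\tilde\theta\rangle),\qquad q=\sum_iu_iP_Bz_i.$$
Set $u=0$ if there is no minimizer. The vector $u$ depends only on the $P_Vz_i$, which are independent of the $P_Bz_i$. Chi-square tail bounds give, outside an event of probability $2e^{-k}$,
$$|u|\sqrt k/5\le\|q\|\le3|u|\sqrt k.\tag{A.6}$$
Stationarity gives $P_V\sum_iu_iz_i=\eta M\tilde\theta$. The gradient of $H$ at $\tilde\theta$ is thus $-q$, and by convexity
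$$H(\theta)\ge F(V)-\langle q,\theta\rangle\qquad(\theta\in W).\tag{A.7}$$

*Step 2: $F(V)\le C$ and $|u|\asymp m^{-1/2}$.* In Case II, $F(V)\le G(\theta^*)\le C$. Since $\ell'^2\le\ell$, we also have $|u|^2\le F(V)/m$.

In Case I, $\|\eta M\tilde\theta\|\le C\sqrt{F(V)}/\rho$. Inequality (A.2) on $\mathbb R^S\cap v^\perp$ gives
$$\frac{\sqrt s}{4}|u|\le\|q\|+(1+K\rho)\|\eta M\tilde\theta\|.$$
Since $\|q\|\le\sqrt s\,|u|/8$ by (A.6), we get $\sqrt s\,|u|\le C\sqrt{F(V)}$. Now use (A.7) at $\theta^\circ$, where $H(\theta^\circ)\le C$ and $\|P_B\theta^\circ\|\le C$ by Lemma 3. It yields $F(V)\le C+C\sqrt{F(V)}$. Hence $F(V)\le C$ and $|u|\le C/\sqrt m$.

For the lower bound in both cases, convexity and stationarity give, for all real $t_i$ and all $\theta'\in V$,
$$F(V)\le\frac\eta2|\theta'|^2+\sum_i\psi(t_i)+\sum_iu_i\big(t_i-\langle z_i,\theta'\rangle\big).$$
Take $\theta'=y\rho v$ and $t_i=\max(b,y\rho g_i)$, with constants $y>0$ and $b\ge2$. Then
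$$Lt_i\ge L-1+b/2+y\rho(g_i)_+/2.$$
By (A.1) and the Cauchy–Schwarz inequality,
$$F(V)\le\Lambda y^2/2+C_ye^{-b/2}+C_{y,b}\sqrt m\,|u|.$$
Lemma 3 gives $F(V)\ge c$. Choosing $y$ small and then $b$ large proves $|u|\ge c/\sqrt m$. Consequently
$$\|q\|\asymp\sqrt{k/m}.\tag{A.8}$$

*Step 3: comparable widths.* Since $H_*\le F(V)\le C$, Lemma 3 places the level set $\{H\le H_*+\epsilon\}$ inside the deterministic set
$$\mathcal C=\{\theta\in W:|\alpha|\le C\rho,\ \|\beta\|\le C\}.$$
For arbitrary data and $w\in B$, define
$$h(w)=\max\{\langle w,\theta\rangle:\theta\in\mathcal C,\ H(\theta)\le\min_{\mathcal C}H+\epsilon\}.$$
We claim that, outside an event of probability $2e^{-k}$,
$$\max_{\|w\|=1}h(w)\le2\min_{\|w\|=1}h(w)+C\sqrt{k/s}.\tag{A.9}$$

Let $W_1$ be the orthogonal complement of $\{v,Mv\}$ in $W$. It contains $B$, since $Mv\in V$, and its dimension $d$ is at least $s-2$. Let $U$ be Haar distributed on $SO(W_1)$, independent of the data, and extend it by the identity. Replacing $z_i$ by $U^{-1}z_i$ preserves the law of the data. After a change of variable, it turns $h$ into
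$$h_U(w)=\max\{\langle Uw,\theta\rangle:\theta\in\mathcal C,\ H_U(\theta)\le\min_{\mathcal C}H_U+\epsilon\},$$
where
$$H_U(\theta)=\sum_i\psi(\langle z_i,\theta\rangle)+\frac\eta2\Big\{\alpha^2\langle Mv,v\rangle+2\alpha\langle Mv,\beta\rangle+\langle UMU^{-1}\beta,\beta\rangle\Big\}.$$
Only the last term depends on $U$.

Fix the data and a unit vector $w\in B$. We show that $h_U(w)$ is $C$-Lipschitz in $U$. For $\eta=0$ this is immediate from $\|\beta\|\le C$. For $\eta>0$, Lagrange duality gives
$$h_U(w)=\inf_{t>0}\frac{\epsilon+\Psi(U,t)}{t},\qquad\Psi(U,t)=\min_{\mathcal C}H_U-\min_{\theta\in\mathcal C}\{H_U(\theta)-t\langle Uw,\theta\rangle\}.$$
Let $\theta_0$ and $\theta_t$ be the two minimizers. Strong convexity gives $\|\theta_0-\theta_t\|\le\Lambda t/\eta$.

Move $U$ along a curve of unit speed in the Hilbert–Schmidt norm. The operator $UMU^{-1}$ has derivative of norm at most $2\Lambda$. The derivative of $Uw$ is orthogonal to $v$ and has norm at most one. Since $\|\beta\|\le C$ on $\mathcal C$, the envelope theorem bounds the derivative of $\Psi$ in absolute value by
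$$C\eta\|\theta_0-\theta_t\|+Ct\le Ct.$$
So $h_U(w)$ is an infimum of $C$-Lipschitz functions of $U$, as required.

Every $O\in SO(B)$ commutes with $M$, so $h_{UO}(w)=h_U(Ow)$. Hence the mean $\bar h=\mathrm E_Uh_U(w)$ is the same for all unit vectors $w\in B$.

A function on $SO(d)$ that is $1$-Lipschitz for the Hilbert–Schmidt geodesic distance deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2}$ [9, 16]. Take a $1/4$-net of the unit sphere of $B$ with at most $9^k$ points. Outside an event of probability $2e^{-k}$, we have $|h_U-\bar h|\le C\sqrt{k/s}$ on the net.

Let $h^*\ge0$ be the maximum of $h_U$ on the sphere. Sublinearity gives
$$h^*\le\bar h+C\sqrt{k/s}+h^*/4,\qquad\min_{\|w\|=1} h_U(w)\ge\bar h-C\sqrt{k/s}-h^*/4.$$
These imply (A.9) for $h_U$, and so for $h$, which has the same law.

*Step 4: conclusion.* By (A.7), (A.8) and $H_*\le F(V)$,
$$h(-q/\|q\|)\le\epsilon/\|q\|\le C\sqrt{k/s}.$$
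Thus (A.9) gives $\|P_B\theta\|\le C\sqrt{k/s}$ on $\{H\le H_*+\epsilon\}$.

Let $\theta_*$ minimize $H$. Applying (A.7) at $\theta_*$ gives
$$F(S)\le F(V)\le H_*+C\|q\|\sqrt{k/s}\le H_*+C\epsilon.$$
For any $\theta\in W$, convexity places $\theta_*+\epsilon(\theta-\theta_*)/\Delta(\theta)$ in the level set. Hence $\|P_B\theta\|\le C\sqrt{k/s}\,\Delta(\theta)/\epsilon$, which is the second assertion. □

The next lemma transfers this bound from $H$ to $G$.

**Lemma 5.** *W.h.p. the following hold. In Case I, $|\beta(\theta^\circ)|_\infty\le C\sqrt{\log p/s}$. In both cases, for every admissible pair and every $\theta\in W$ with $G(\theta)\le F(S)+\rho\epsilon$,*
$$G(\theta)-F(S)\ge c\sqrt{k/m}\,\|P_B\theta\|-C\epsilon.\tag{A.10}$$

*Proof.* In Case II we have $G=H$, and Lemma 4 gives (A.10). Consider Case I, where $\epsilon=k/s$.

Put $x=|\beta(\theta^\circ)|_\infty$. By Lemma 3, $x\le C$ and $|\theta^\circ|_\infty\le x+C\rho/\sqrt s$. Lemma 4, (A.4) and (A.5) give
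$$\Delta(\theta^\circ)\le C\epsilon+C\rho^{-2}|J|\,x\,(x+\rho/\sqrt s).\tag{A.11}$$

Let $J$ consist of one index at which $x$ is attained. Then Lemma 4 and (A.4) give, for $3\log p\le k\le k_0$,
$$x\sqrt{k/s}\le Ck/s+C\rho^{-2}x(x+\rho/\sqrt s).$$
Suppose that $x>C'\sqrt{\log p/s}$, and take $k=\lfloor c'sx^2\rfloor$. For $c'$ small and then $C'$ large, this $k$ lies in the permitted range, and the term $Ck/s$ is at most half of the left side. We obtain $cx^2\le Cx^2/\rho$, which is false for large $n$. This proves the first assertion.

It follows that $|\theta^\circ|_\infty\le C\rho/\sqrt s$. By (A.11), $\Delta(\theta^\circ)\le C\epsilon$ for every admissible pair. Strong convexity of $H$, together with $\Delta\ge\epsilon$, now gives $\|\theta-\theta^\circ\|\le C\rho\sqrt{\Delta(\theta)}$ on $W$. Lemma 4 gives $\|P_B\theta\|\le C\Delta(\theta)/\sqrt\epsilon$. Substituting into (A.5),
$$|G-H|\le C\Delta\Big\{\Big(\frac{\Delta}{\rho^2\epsilon}\Big)^{1/2}+\frac{\Delta}{\rho^2\epsilon}\Big\}.$$
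For a small constant $c_2$, the right side is at most $\Delta/2$ on $\{\Delta\le c_2\rho^2\epsilon\}$. On that set, Lemma 4 gives
$$G\ge F(S)+\Delta/2-C\epsilon.\tag{A.12}$$

Suppose that $G(\theta)\le F(S)+\rho\epsilon$ but $\Delta(\theta)>c_2\rho^2\epsilon$. The segment from $\theta^\circ$ to $\theta$ then contains a point with $\Delta=c_2\rho^2\epsilon$. At that point (A.12) gives $G>F(S)+\rho\epsilon$ for large $n$, which contradicts the convexity of $G$. So (A.12) holds at $\theta$, and Lemma 4 turns it into (A.10). □

The last lemma reduces SCAD to an $\ell_0$ penalty when the loss is small. The idea comes from exact continuous relaxations of $\ell_0$ problems [19]. Put
$$d_\lambda(t)=P_\lambda(t)-\lambda t+\frac{t^2}{2(a+1)}.$$
This function vanishes at $0$ and at $(a+1)\lambda$. Between these points it first increases and then decreases, so it is positive there.

**Lemma 6.** *Suppose that $\log p=o(n)$. There is a constant $c_3$ such that w.h.p. the following holds for all $\lambda,\gamma\le c_3$ and all $\theta\in\mathbb R^p$ with $\mathcal L(\theta)\le c_3n$. If $0<|\theta_j|<(a+1)\lambda$, then replacing $\theta_j$ by one of $0$ and $(a+1)\lambda\,\mathrm{sgn}(\theta_j)$ increases $Q$ by at least $nd_\lambda(|\theta_j|)$.*

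*Proof.* By Bernstein's inequality there is a constant $K_2$ such that w.h.p.
$$\max_j\sum_ix_{ij}^2\,1\{|x_{ij}|>K_2\}\le\frac{n}{a+1}.$$
We have $\ell''\le\min(1/4,\ell)$ and $\ell(t+t')\le e^{|t'|}\ell(t)$. Move the $j$th coordinate by at most $(a+1)\lambda\le1$. Along this move, the second derivative of $\mathcal L+n\gamma|\cdot|^2/2$ is at most
$$K_2^2e^{K_2}c_3n+\frac{n}{4(a+1)}+c_3n\le\frac{n}{a+1},$$
provided $c_3$ is small. Hence $Q+nd_\lambda(|\theta_j|)$ is convex in $\theta_j$ between the two proposed values. It attains its maximum at an endpoint, where it equals $Q$. □

## Appendix B. Proof of Theorems 3.1 and 3.3

*Proof.* We work on the events of Appendix A, and put $\nu=\mu/F_0=\kappa_1/\sqrt{sm}$. We first show that every $\theta\in\mathbb R^p$ with support $T\ne S$ satisfies
$$G(\theta)+\nu|T|>F(S)+\nu s.\tag{B.1}$$

Suppose not, and put $A=T\setminus S$ and $D=S\setminus T$. Then
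$$G(\theta)\le F(S)+\nu(|D|-|A|),\qquad|A|\le|D|+C_2\sqrt{sm}/\kappa_1,\tag{B.2}$$
where the second inequality uses $G\ge0$. Since $\theta_D=0$, we have $\beta_D=-\alpha v_D$. Let $\tau=\rho\sqrt{|D|/s}\le\rho$, and let $\tau_0$ be a large constant.

*Many variables are missed: $\tau\ge\tau_0$.* For a constant $c_4\le1$, the number $t=c_4\tau/\rho$ satisfies $\|\beta\|\ge t|\alpha|$ and $nt=c_4m\tau$. By (B.2),
$$|A|\log p\le m\tau\frac{\log p}{\rho}+C_2m\frac{\log p}{\kappa_1}.$$
So (A.3) applies to $L\theta$ when $\tau_0$ is large and $\log p/\kappa_1$ is small. It gives
$$G(\theta)\ge c_1c_4m\tau\log2/F_0\ge c\tau.$$
On the other hand, (B.2) gives $G(\theta)\le C_2+\kappa_1\tau/\rho$. These bounds are incompatible when $\tau_0$ is large and $\kappa_1/\rho$ is small.

*Few variables are missed: $\tau<\tau_0$.* Now $|D|\le\tau_0^2s/\rho^2$. Take $J=A\cup D$ and $k=\lceil3|J|\log p\rceil$. By (B.2), this pair is admissible for large $n$ when $\log p/\kappa_1$ is small.

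Moreover $\nu|D|\le\min(1,\rho\epsilon)$. Thus Lemma 3 gives $\alpha\ge c\rho$, and Lemma 5 applies to $\theta$. By (A.4),
$$\|P_B\theta\|\ge c|\beta_D|\ge c\rho\sqrt{|D|/s}.$$
Since $k\ge|D|$, inequality (A.10) yields
$$G(\theta)-F(S)\ge\frac{c\rho|D|-C(|A|+|D|)\log p}{\sqrt{sm}}>\frac{\kappa_1(|D|-|A|)}{\sqrt{sm}},$$
provided $C\log p<\kappa_1<c\rho/2$. This contradicts (B.2), and (B.1) is proved.

Now define
$$Q_0(\theta)=-\mathcal L(\theta)-n\gamma|\theta|^2/2-\mu\,|\mathrm{supp}\,\theta|\le Q(\theta).$$
By (B.1) and the strict convexity of $G$ on $\mathbb R^S$, the vector $\hat\theta^0$ has support $S$ and is the unique maximizer of $Q_0$. Also
$$-Q_0(\hat\theta^0)\le2n(C_2+\kappa_1)/\rho\le c_3n,$$
and $\lambda,\gamma\to0$.

Suppose that $Q(\theta)\ge Q_0(\hat\theta^0)$. Then $\mathcal L(\theta)\le c_3n$, and this bound persists when $Q$ is increased. Applying Lemma 6 to each coordinate in turn gives a point $\theta'$ with
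$$Q_0(\theta')=Q(\theta')\ge Q(\theta),$$
where the inequality is strict unless $\theta'=\theta$. Since $\hat\theta^0$ is the unique maximizer of $Q_0$, we must have $\theta=\theta'=\hat\theta^0$. As $Q(\hat\theta^0)\ge Q_0(\hat\theta^0)$, this proves the oracle property.

Finally, in Case I take $\hat t=L\alpha(\theta^\circ)/R$. The ratio in (3.1), minus one, equals $\beta_j(\theta^\circ)/\{\alpha(\theta^\circ)v_j\}$. By Lemmas 3 and 5 its absolute value is at most $C\sqrt{\log p}/\rho$. □

## Appendix C. Proof of Theorem 3.2

*Proof.* (i) Fix $j\in S$ and put $S'=S\setminus\{j\}$. Let $\theta'$ be the projection of $\theta^*$ on $\mathbb R^{S'}$, so that $R'=\|\theta'\|\ge c\sqrt s$. We can write
$$Y_i=1\{x_i^T\theta'+\varepsilon_i>0\},$$
where $\varepsilon_i$ is independent of $x_{i,S'}$. It is the sum of a logistic variable and an independent centered normal variable of variance at most $\Lambda^3$.

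Hence $g_i'=(2Y_i-1)x_i^T\theta'/R'$ has density $2\varphi(t)\Pr(\varepsilon_i<R't)$. This is at most $1$, and at most $2e^{-cR'|t|}$ for $t<0$. The projection of $z_i$ on the orthogonal complement of $\theta'$ in $\mathbb R^{S'}$ is standard Gaussian, has dimension $s-2$, and is independent of $g_i'$.

For $n\le cs^{3/2}$, Lemma 1 shows that $S'$ separates the data w.h.p. Scaling up a separating vector sends $\mathcal L$ to zero. Thus the oracle MLE does not exist, and for every $\lambda$,
$$\sup Q\ge-\mu(s-1).\tag{C.1}$$
If $\min_{j\in S}|\theta_j|\ge a\lambda$, then $Q(\theta)\le-\mu s$. This proves (i).

For the remaining parts, fix the data and suppose that a maximizing sequence converges to a point with support $S$. We show that $\limsup Q\le-\mu s$ along the sequence, which contradicts (C.1).

(ii) If $\lambda\le c/\sqrt s$, then (C.1) gives $\mathcal L\le c_3n$ eventually along the sequence. No coordinate can have a limit with absolute value in $(0,(a+1)\lambda)$, since Lemma 6 would then increase $Q$ by an amount bounded away from zero. So the SCAD penalty of the coordinates in $S$ tends to $\mu s$, as required.

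(iii) The function $Q$ is Lipschitz, so we may set the coordinates outside $S$ to zero. Those in $S$ stay away from zero, and there $Q$ has a Lipschitz gradient. Therefore $\nabla_SQ\to0$, because otherwise a gradient step would gain a fixed amount.

The definition of SCAD gives, for $t>0$,
$$\mu-nP_\lambda(t)\le\frac{n(a+1)}2P_\lambda'(t)^2.$$
It follows that, along the sequence,
$$-Q\ge\mu s+\mathcal L-\frac{a+1}{2n}|\nabla_S\mathcal L|^2-o(1).\tag{C.2}$$

We have $|\ell'|=1-e^{-\ell}$. The function $(1-e^{-y})^2/y$ attains its maximum at the positive root of $e^y=1+2y$, and this root exceeds $5/4$. The maximum equals $4y/(1+2y)^2$ there, so it is less than $20/49$.

Since $\Sigma_{SS}$ is the identity and $s/n\to0$, the squared operator norm of the design matrix on $S$ is $n(1+o_P(1))$. For fixed $a<3.9$ we therefore have, w.h.p. and for all $\theta$,
$$\frac{a+1}{2n}|\nabla_S\mathcal L(\theta)|^2\le\frac{10(a+1)}{49}(1+o_P(1))\,\mathcal L(\theta)\le\mathcal L(\theta).$$
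Now (C.2) gives $\limsup Q\le-\mu s$, and the proof is complete. □
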